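# Adaptive direct search without the punctured space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Direct Search (ADS) accepts simple decrease and uses no mesh. Its convergence rests on the punctured space, which keeps new poll points away from visited ones. This work asks what happens when the exclusion size is set to zero, so that no globalization device is left.

Suppose that the search step is empty and that finitely many poll directions are available for each frame size. If the problem is semialgebraic, real analytic or, more generally, definable in an o-minimal structure, or if it is quasiconvex, then the frame size still becomes arbitrarily small. No continuity, lattice or rationality assumption is needed. The same argument shows that ADS with a fixed positive spanning set converges linearly on smooth strongly convex functions. For general continuous functions on $\mathbb R^n$, $n\ge2$, and a fixed positive spanning set, the punctured space can be removed exactly when the frame update factor is rational and the directions generate a group of rank at most $n+1$, one more than the rank of a mesh. In every other case, there is a $C^\infty$ function on which the frame size stays bounded away from zero for almost every starting point.

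**Keywords.** Derivative-free optimization; Adaptive Direct Search; simple decrease; o-minimal structures; quasiconvexity.

**AMS subject classifications.** 90C56, 90C30, 03C64.

## 1. Introduction

Consider the optimization problem
$$\min_{x\in\Omega} f(x),\tag{1}$$
where $\Omega\subseteq\mathbb R^n$ and $f:\Omega\to\mathbb R\cup\{\infty\}$ are accessible only through evaluations. Directional Direct Search (DDS) methods [12, 18] poll finitely many points around an incumbent solution. They enlarge the frame size after a success and reduce it after a failure. Their stationarity results and stopping criteria depend on the frame size becoming arbitrarily small.

Three devices are used to enforce this property. Mesh-based methods [3, 20] confine the trial points to a lattice. Sufficient-decrease methods [18, 19] reject small improvements. The ADS framework of Audet, Denorme, Diouane, Le Digabel and Tribes [4] removes a ball around each visited point and polls only in the remaining *punctured space*. This frees the directions from any lattice and allows an irrational frame update factor $\tau$.

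The radius of these balls is a free parameter, and they are rarely hit: in the CUTEst experiments of [4], about 3% of the poll evaluations are skipped. It is therefore natural to ask whether the radius can be zero. The resulting method, with an empty search step, is denoted by ADS$_0$. This paper establishes the following results for problems with a bounded level set.

- On tame problems and on quasiconvex problems, ADS$_0$ satisfies $\liminf\Delta^k=0$ for every $\tau$ and every choice of finitely many directions per frame size (Theorem 4.4). The geometry of the problem keeps the visited points apart (Theorem 4.6).
- On smooth strongly convex functions, ADS with fixed directions converges linearly, and its punctured space eventually does nothing more than detect repeated points (Theorem 4.7).
- On continuous problems with fixed directions and $n\ge2$, the guarantee holds if and only if $\tau$ is rational and the directions have rank at most $n+1$ over $\mathbb Q$ (Theorem 5.6).

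The closest earlier results are the lattice theorem of Torczon [20], which covers rank $n$, and an example of Audet [2] showing that rationality cannot simply be deleted from the pattern search framework. Simple decrease without a mesh has been analyzed for random directions [6, 15], whereas the present results are deterministic and hold for every polling order. Tameness is a familiar hypothesis for descent methods, but it is normally combined with sufficient decrease [1]. Here it replaces that condition.

Section 2 recalls the existing devices, and Section 3 defines ADS$_0$. Section 4 treats tame and quasiconvex problems, Section 5 treats continuous problems, and Section 6 discusses the scope of the results.

## 2. Globalization of DDS methods

The norm is Euclidean throughout. Constraints are handled by the extreme barrier $f_\Omega$, equal to $f$ on $\Omega$ and to $\infty$ elsewhere.

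### 2.1. The mesh and the punctured space

**Definition 2.1.** The *rank* of a finite set $S\subset\mathbb R^n$ is the dimension of its span over $\mathbb Q$. Equivalently, it is the rank of the free abelian group generated by $S$.

A set spanning $\mathbb R^n$ lies in a lattice exactly when its rank is $n$. If the directions have rank $n$ and $\tau$ is rational, then the steps from finitely many frame sizes lie in one lattice, and only finitely many points of a bounded set can be reached. This is the mesh argument. It is easily lost, for instance by normalizing the directions. The set $\{e_1,e_2,-(e_1+e_2)/\sqrt2\}$ has rank 3, and the eight compass directions $\pm e_1,\pm e_2,(\pm e_1\pm e_2)/\sqrt2$ have rank 4.

ADS uses the set $\mathcal C^k$ of points visited before iteration $k$ instead. With frame size $\Delta^k$, a poll point is evaluated only if it belongs to the punctured space
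$$\{x:\|x-y\|\ge\delta^k\text{ for all }y\in\mathcal C^k\},\qquad \delta^k=\min\{\Delta^k,(\Delta^k)^2/\Delta^0\}.\tag{2}$$
A packing argument gives $\Delta^k\to0$ on every problem with a bounded level set, and stationarity along refining directions follows [4, Section 4.1]. Other rules for the *exclusion size* $\delta^k$ are allowed, and one of them reproduces OrthoMADS [4, Section 4.2]. In [5], balls are removed only around successful points.

### 2.2. Limitations of simple decrease

Some restriction is needed once all three devices are removed, as the following variant of a classical example shows (compare [18]).

Let $f(x)=\|x\|^2$ on $\mathbb R^2$, $\tau=1/2$, $\Delta^0=1$, $r_i=0.8+0.1/(i+1)$ and $\|x^0\|=r_0$. From a point of norm $r_i$, some unit step leads to a point of norm $r_{i+1}$. If the poll directions are rotated so that this step is tried first, the iteration succeeds and the frame size becomes 2. The next poll fails, since all its points have norm at least $1.1$. Thus the frame size alternates between 1 and 2 forever. A search step proposing the same points has the same effect.

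This example uses infinitely many directions at one frame size. Assumption 2 below rules that out.

## 3. ADS with zero exclusion size

### 3.1. The algorithm

**Algorithm 1 (ADS$_0$).** Choose $x^0\in\Omega$ with $f(x^0)<\infty$, $\Delta^0>0$ and $\tau\in(0,1)$. For $k=0,1,\dots$:

1. *Poll step.* Choose a finite set $\mathbb D^k$ of unit vectors. Evaluate $f_\Omega$ at the points $x^k+\Delta^kv$, $v\in\mathbb D^k$, in any order. The poll may stop once a value below $f(x^k)$ is found.
2. *Update step.* If such a value was found, the iteration is successful: let $x^{k+1}$ be a best evaluated poll point and set $\Delta^{k+1}=\Delta^k/\tau$. Otherwise set $x^{k+1}=x^k$ and $\Delta^{k+1}=\tau\Delta^k$.

ADS with an empty search step is the same algorithm, except that poll points outside the punctured space are skipped.

**Assumption 1.** The level set $\mathcal L=\{x\in\Omega:f(x)\le f(x^0)\}$ has diameter at most $R<\infty$.

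**Assumption 2.** For each $j\in\mathbb Z$, there is a finite set $D_j$ of unit vectors such that $\mathbb D^k\subseteq D_j$ whenever $\Delta^k=\tau^j\Delta^0$.

Assumption 1 is the one made in [4]. Assumption 2 allows the union of the sets $D_j$ to be dense in the sphere.

### 3.2. Descending walks

**Definition 3.1.** Let $S\subset\mathbb R^n$ be finite. An *$S$-walk* is a finite or infinite sequence $z_0,z_1,\dots$ whose steps $z_{i+1}-z_i$ belong to $S$. Its *length* is its number of steps. It is *descending* if it lies in $\mathcal L$ and $f(z_0)>f(z_1)>\cdots$.

The term $S$-walk is borrowed from [14]. For $j\ge0$, let $k_j$ be the first index $k$ with $\Delta^k=\tau^j\Delta^0$, or $\infty$ if there is none. Define the finite set
$$S_j=\{\tau^i\Delta^0v:\ i\le j,\ \tau^i\Delta^0\le R,\ v\in D_i\}.$$

**Lemma 3.2.** *Let Assumptions 1 and 2 hold, and consider ADS$_0$ or ADS with an empty search step. The successful iterations before $k_{j+1}$ form a descending $S_j$-walk. If its length $N$ is finite, then $k_{j+1}=2N+j+1$.*

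*Proof.* A successful step before $k_{j+1}$ has norm at least $\tau^j\Delta^0$ and joins two points of $\mathcal L$, so it belongs to $S_j$. The exponent of $\tau$ in the frame size decreases by one at each success and increases by one at each failure. If $N$ is finite, it therefore reaches $j+1$, and does so after $N+j+1$ failures. ∎

## 4. Theoretical analysis for tame and quasiconvex problems

This section bounds the length of descending walks. A very long walk would force large sums of simplices into a limit of boundaries of level sets, and tame or convex boundaries cannot contain such sums.

### 4.1. Convergence analysis of ADS$_0$

**Definition 4.1.** Problem (1) is *tame* if the graph of $f$ restricted to $\mathcal L$ is definable in an o-minimal expansion of the real field. It is *quasiconvex* if every set $\{x\in\mathcal L:f(x)\le t\}$ is convex.

Semialgebraic problems are tame. So are problems described by finitely many arithmetic operations, exponentials, logarithms and conditional branches. Under Assumption 1, so are problems whose objective and finitely many constraint functions are real analytic on $\mathbb R^n$. Neither class in Definition 4.1 requires continuity.

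Definable sets are closed under first-order definitions, and the dimension of a finite union is the largest dimension of its members. Three further facts are used. See [11] for the first two and [10, 17] for the third.

- **(F1)** A definable set $Y$ of dimension $e\ge0$ contains a definable $e$-dimensional $C^1$ submanifold $M$, open in $Y$, with $\dim(Y\setminus M)<e$. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$.
- **(F2)** A definable real $C^1$ function on a definable $C^1$ manifold has finitely many critical values. In a definable family of finite sets, the cardinalities are bounded.
- **(F3)** A Hausdorff limit of compact sets of dimension less than $d$, taken from a uniformly bounded definable family, is definable and has dimension less than $d$.

**Lemma 4.2.** *Let $d\ge1$. Let $Z\subset\mathbb R^d$ be a subset of the boundary of a compact convex set, or a definable set of dimension less than $d$. Let each of $T_1,T_2,\dots$ consist of the origin and a basis of $\mathbb R^d$. Then, for some $m$, no translate of $T_1+\dots+T_m$ lies in $Z$.*

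*Proof.* *Convex case.* Suppose that $z+T_1+\dots+T_m\subseteq\partial K$, with $K$ compact and convex. For each tuple $(t_1,\dots,t_m)\in T_1\times\dots\times T_m$, some nonzero linear form attains its maximum over $K$ at $z+\sum t_i$. Each $t_i$ then maximizes this form over $T_i$.

A nonzero form has at most $d$ maximizers in each $T_i$. These are determined by its signs on the $m\binom{d+1}2$ differences of two points of a common $T_i$. The sign patterns correspond to the faces of a hyperplane arrangement in $\mathbb R^d$, so there are $O(m^d)$ of them. Hence $(d+1)^m\le O(m^d)\,d^m$, which is false for large $m$.

*Definable case.* The sets
$$Y_m=\{z:z+T_1+\dots+T_m\subseteq Z\}\subseteq Z$$
are definable and decreasing. Suppose that none is empty. Their dimension is then a constant $e<d$ from some index $m_0$ on. Put $Y=Y_{m_0}$ and take $M\subseteq Y$ as in (F1). By (F2), there is an integer $b$ such that every linear form has at most $b$ critical values on $M$.

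Let $m=m_0+b$ and $P=T_{m_0+1}+\dots+T_m$, so that $Y_m+P\subseteq Y$. Take a definable $e$-dimensional $C^1$ submanifold $X\subseteq Y_m$. The set $(Y\setminus M)-P$ has dimension less than $e$, so some $z\in X$ lies outside it.

For each $p\in P$, a neighborhood of $z+p$ in $X+p$ lies in $M$, because $M$ is open in $Y$. The tangent space of $M$ at $z+p$ therefore equals that of $X$ at $z$. Choose a nonzero linear form vanishing on this space. Every point of $z+P$ is a critical point of this form on $M$. The form takes at least two values on each $T_i$, hence at least $b+1$ values on $z+P$. This contradicts the choice of $b$. ∎

The next theorem is the main result of the section. Its last step adapts the standard construction of Hilbert cubes from a uniformly recurrent sequence [13].

**Theorem 4.3.** *Let Assumption 1 hold and let $S\subset\mathbb R^n$ be finite. If the problem is tame or quasiconvex, then the descending $S$-walks have bounded length. In the quasiconvex case, the bound depends only on $S$ and $R$.*

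*Proof.* In the tame case, call a walk *admissible* if it is descending for the given problem. In the quasiconvex case, call it admissible if it is descending for some quasiconvex problem satisfying Assumption 1 with the given $R$. A subsequence of an admissible walk is admissible, possibly for another step set.

The proof is by induction on the dimension $d$ of $V=\operatorname{span}S$. The case $d=0$ is trivial. Let $d\ge1$ and suppose that there are arbitrarily long admissible $S$-walks.

*Step 1: an infinite walk in a limit of boundaries.* Fix $N\ge1$, and partition the closed ball of radius $R$ in $V$ into finitely many cells of diameter at most $1/N$. Given an admissible walk $(z_l)$, mark the first and last time at which $z_l-z_0$ visits each cell. The number of marks is at most twice the number of cells. A sufficiently long walk thus has a window $i,\dots,i+N$ of unmarked times. Put
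$$A_N=\{u\in V: z_i+u\in\mathcal L,\ f(z_i+u)\le f(z_i)\},$$
and let $Z_N$ be its boundary in $V$.

A cell visited during the window is also visited before it and after it. Hence, for $i\le l\le i+N$, the point $z_l-z_i$ is within $1/N$ of both $V\setminus A_N$ and $A_N$. It is therefore within $1/N$ of $Z_N$.

Pass to a subsequence of values of $N$ along which $Z_N$ has a Hausdorff limit $Z$ and, for each $l$, the $l$-th step of the window is eventually constant. This gives an infinite sequence $\sigma$ of elements of $S$. Its partial sums lie in $Z$, and each of its finite blocks is the step sequence of an admissible walk.

In the tame case, the sets $Z_N$ belong to a definable family parametrized by $z_i$. By (F1) and (F3), $Z$ is definable and $\dim Z<d$. In the quasiconvex case, one may also assume that $\overline{A_N}$ converges to a compact convex set $K$. Passing to the limit in supporting hyperplanes gives $Z\subseteq\partial K$. In both cases, Lemma 4.2 applies to $Z\subset V$.

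*Step 2: the return vectors span $V$.* By Birkhoff's recurrence theorem [13, Chapter 1], there is a sequence $w_1,w_2,\dots$ each of whose finite blocks occurs in $\sigma$ and recurs in $w$ with bounded gaps. Put $p_j=w_1+\dots+w_j$, with $p_0=0$. For every $\ell$, one translate of $(p_0,\dots,p_\ell)$ is admissible and another lies in $Z$. Define
$$J_\ell=\{j\ge0:\ w_{j+l}=w_l\text{ for }1\le l\le\ell\}.$$
This set is infinite, has bounded gaps, and satisfies
$$p_j+p_l=p_{j+l}\qquad(j\in J_\ell,\ 0\le l\le\ell).\tag{3}$$
Since the gaps are bounded, the steps of the sequence $(p_j)_{j\in J_\ell}$ form a finite set $S'\subset V$. There are arbitrarily long admissible $S'$-walks. By the induction hypothesis, $S'$ spans $V$, and so does $\{p_j:j\in J_\ell\}$.

*Step 3: sums of simplices.* Set $\ell_0=0$. Given $\ell_{m-1}$, choose $j_1<\dots<j_d$ in $J_{\ell_{m-1}}$ such that $p_{j_1},\dots,p_{j_d}$ is a basis of $V$. Put
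$$T_m=\{0,p_{j_1},\dots,p_{j_d}\},\qquad \ell_m=\ell_{m-1}+j_d.$$
By (3) and induction, $T_1+\dots+T_m\subseteq\{p_0,\dots,p_{\ell_m}\}$. A translate of this sum lies in $Z$ for every $m$, contradicting Lemma 4.2. ∎

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, and let the problem be tame or quasiconvex. For every $\tau\in(0,1)$, every run of ADS$_0$ satisfies*
$$\liminf_{k\to\infty}\Delta^k=0.$$

*Proof.* By Theorem 4.3 and Lemma 3.2, every $k_j$ is finite. ∎

Stationarity follows as in [3]. A *refining subsequence* is a convergent sequence $(x^k)_{k\in\mathcal K}$ of unsuccessful iterates along which $\Delta^k\to0$. Its *refining directions* are the accumulation points of sequences $v^k\in\mathbb D^k$, $k\in\mathcal K$. The hypertangent cone and the Clarke–Jahn derivative $f^\circ$ are as in [3, 4].

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, a refining subsequence exists. If its limit $\hat x$ is feasible and $f$ is Lipschitz near $\hat x$, then $f^\circ(\hat x;v)\ge0$ for every refining direction $v$ that is hypertangent to $\Omega$ at $\hat x$.*

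*Proof.* The iterations $k_j-1$, $j\ge1$, are unsuccessful and their iterates are bounded, which gives existence. Let $v^k\to v$ along a subsequence. By hypertangency, $x^k+\Delta^kv^k$ and $x^k+\Delta^kv$ are eventually feasible. With $L$ a Lipschitz constant, failure of the poll gives
$$\frac{f(x^k+\Delta^kv)-f(x^k)}{\Delta^k}\ge-L\|v^k-v\|\to0.\qquad∎$$

### 4.2. ADS$_0$ is an instance of ADS

The proof in [4] that OrthoMADS is an instance of ADS obtains the separation of visited points from the lattice. Theorem 4.3 provides this separation without a lattice.

**Theorem 4.6.** *Under the hypotheses of Theorem 4.4, there are numbers $\psi_j>0$ such that every run of ADS$_0$ has the same iterates and visited points as a run of ADS with $\delta^k=\psi_j$ for $k_j\le k<k_{j+1}$. In the quasiconvex case, these numbers depend only on $R$, $\tau$, $\Delta^0$ and the sets $D_i$.*

*Proof.* Theorem 4.3 and Lemma 3.2 give a bound $k_{j+1}\le K_j$ with the stated dependence. Each poll point generated before iteration $K_j$ is $x^0$ plus a sum of at most $K_j$ vectors from $\bigcup_{|i|\le K_j}\tau^i\Delta^0D_i$. There are finitely many such sums, including the empty one. Choose $\psi_j\in(0,\tau^{2j}\Delta^0]$ smaller than the distance between any two distinct sums. A poll point is then excluded only if it has already been visited, in which case it cannot improve the incumbent. ∎

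### 4.3. Linear convergence of ADS

The quasiconvex bound does not depend on $f$, so it can be applied at every scale. This yields a rate for ADS with the original rule (2). Linear rates are known under sufficient decrease [8], and along the unsuccessful iterations of lattice-based pattern search [9]. The following rate counts all iterations.

**Theorem 4.7.** *Let $\Omega=\mathbb R^n$, and let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$. Run ADS with rule (2), an empty search step, a fixed positive spanning set $D$ and any $\tau\in(0,1)$.*

*(a) There is $\theta<1$, depending only on $D$, $\tau$ and $L/\mu$, such that $\|x^k-x^*\|=O(\theta^k)$.*

*(b) For all large $k$, a poll point lies outside the punctured space only if it has already been visited.*

*Proof.* Rescale the variables so that $\Delta^0=1$, and put $\chi=\sqrt{L/\mu}$. Then
$$f(y)\le f(x)\ \Longrightarrow\ \|y-x^*\|\le\chi\|x-x^*\|.\tag{4}$$
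For $\rho>0$, let $S(\rho)=\{\tau^iv:i\le0,\ \tau^i\le2\chi\rho,\ v\in D\}$. Applying (4) and Theorem 4.3 to $z\mapsto f(x^*+\tau^jz)$ gives a number $N(\rho)$, depending only on $\rho,D,\tau,\chi$, with the following property:

(∗) *A descending walk that starts within $\rho\tau^j$ of $x^*$ and has steps in $\bigcup_{i\le j}\tau^iD$ has at most $N(\rho)$ steps, all in $\tau^jS(\rho)$.*

(a) Let $\kappa=\min_{\|u\|=1}\max_{v\in D}u\cdot v>0$. All $k_j$ are finite, by Lemma 3.2 and Theorem 4.3. Take any $j$ with $\Delta:=\tau^{j-1}\le\kappa/2$. Iteration $k=k_j-1$ is unsuccessful, with frame size $\Delta$ and $\delta^k\le\kappa\Delta/2$.

Choose $v\in D$ with $\nabla f(x^k)\cdot v\le-\kappa\|\nabla f(x^k)\|$. Whether or not $x^k+\Delta v$ is evaluated, some point $y$ within $\kappa\Delta/2$ of it satisfies $f(y)\ge f(x^k)$. Thus
$$0\le f(y)-f(x^k)\le-\tfrac\kappa2\Delta\|\nabla f(x^k)\|+\tfrac L2\left(\tfrac32\Delta\right)^2.$$
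Strong convexity gives $\|x^{k_j}-x^*\|\le\rho_0\tau^j$, where $\rho_0=9\chi^2/(4\kappa\tau)$. By (∗), at most $N(\rho_0)$ successes occur between $k_j$ and $k_{j+1}$, so $k_{j+1}-k_j\le2N(\rho_0)+1$. With (4), this proves (a) for $\theta=\tau^{1/(2N(\rho_0)+1)}$.

(b) Let $j$ be large and $k_j\le k<k_{j+1}$. The constants below do not depend on $j$ or $k$. One has $\tau^j\le\Delta^k\le\tau^{j-N(\rho_0)}$, so $\delta^k=O(\tau^{2j})$. Suppose that a poll point $t$ is within $\delta^k$ of some $y\in\mathcal C^k$. Then $\|y-x^*\|=O(\tau^j)$.

If $y=x^0$, put $x=x^0$. Otherwise put $x=x^{i+1}$, where $i<k$ is the iteration at which $y$ was evaluated. Since $f(x)\le f(y)$, (4) gives $\|x-x^*\|=O(\tau^j)$. If $y\ne x$, then $y-x=\Delta^iu$ for a nonzero $u\in D\cup(D-D)$, and so $\tau^j\le\Delta^i=O(\tau^j)$.

These bounds and (∗) show that $\tau^{-j}(t-x^k)$, $\tau^{-j}(x^k-x)$ and $\tau^{-j}(x-y)$ lie in a finite set independent of $j$. Their sum $\tau^{-j}(t-y)$ thus has finitely many possible values. Its norm is $O(\tau^j)$, so it vanishes for large $j$. ∎

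## 5. Theoretical analysis for continuous problems

Without tameness or quasiconvexity, the answer depends on the rank of the steps. Throughout this section, $G$ is the additive group generated by the finite set $S$.

### 5.1. Steps of rank at most $n+1$

A lower semicontinuous function creates punctures of its own: each former incumbent has a neighborhood that later incumbents cannot enter. Unlike the balls in (2), these neighborhoods may be arbitrarily small. They nevertheless suffice up to rank $n+1$.

**Proposition 5.1.** *Let Assumption 1 hold, and let $f$ be lower semicontinuous on $\Omega$. If $S$ spans $\mathbb R^n$ and has rank at most $n+1$, then every descending $S$-walk is finite.*

*Proof.* Suppose that $(z_i)$ is an infinite descending walk, and translate so that $z_0=0$. Its points are distinct elements of $G$ of norm at most $R$. Hence $G$ is not a lattice, and its rank is $n+1$.

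Choose a $\mathbb Z$-basis of $G$ whose first $n$ vectors are linearly independent over $\mathbb R$. Let $q(g)$ be the last coordinate of $g\in G$ in this basis. Then $g\mapsto(g,q(g))$ embeds $G$ as a lattice in $\mathbb R^{n+1}$, so $|q(z_i)|\to\infty$. The increments of $q(z_i)$ are bounded in absolute value by $c=\max_{s\in S}|q(s)|$. After changing the sign of $q$ if necessary, $q(z_i)\to+\infty$.

Let $\Lambda$ be the compact set of accumulation points of the walk. Differences of far-apart terms of a convergent subsequence give $u_l\in G$ with $u_l\to0$ and $q(u_l)\to+\infty$. The set
$$E=\{g\in G:\|g\|\le R+2,\ |q(g)|\le c\}$$
is finite. Fix $g\in G$ with $\|g\|<1$. For large $l$, there is an index $i_l$ with $|q(g+u_l-z_{i_l})|\le c$, and $i_l\to\infty$. Then $g+u_l-z_{i_l}\in E$, and passing to a subsequence gives $g\in\Lambda+E$.

The closed set $\Lambda+E$ therefore contains the open unit ball of $\overline G$. A finite union of nowhere dense sets is nowhere dense, so $\Lambda$ contains a nonempty relatively open subset of $\overline G$. The walk accumulates at the points of this subset and must enter it. Thus $z_i\in\Lambda$ for some $i$. Lower semicontinuity gives $f(z_i)\le\lim_lf(z_l)<f(z_i)$, a contradiction. ∎

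### 5.2. Steps of rank at least $n+2$

In this subsection, $S$ positively spans $\mathbb R^n$ and has rank $r\ge n+2$. The aim is to build a smooth function that can be improved by a step of $S$ at almost every point.

A bounded walk now has two hidden coordinates that can grow without bound. Holding one of them nearly fixed confines the walk to a thin set, in which it can still be steered. The threshold parallels the exceptional role of two-ended graphs in the theory of one-ended spanning forests [7], although no result of that theory is used.

A *walk from $x$ through $U$* is an $S$-walk $x=z_0,\dots,z_N$ with $N\ge1$ and $z_1,\dots,z_N\in U$. Its *displacement* is $z_N-z_0\in G$. The notation $A\to A'$ means that every $x\in\overline A$ satisfies $x+s\in A'$ for some $s\in S$.

**Definition 5.2.** A nonempty bounded open set $U$ is *steerable* if there are additive maps $\alpha,\beta:G\to\mathbb R$ with the following property. From each $x\in\overline U$ there are two walks through $U$, said to be of the first and second kind, whose displacements $g$ and $g'$ satisfy
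$$\alpha(g)<0<(\alpha+\beta)(g),\qquad\beta(g')<0<(\alpha+\beta)(g').\tag{5}$$

In particular, $\beta(g)>0$, $\alpha(g')>0$ and $U\to U$. Since $S$ positively spans $\mathbb R^n$, there is also $R_0>0$ such that
$$\|x\|\ge R_0\ \Longrightarrow\ \min_{s\in S}\|x+s\|^2\le\|x\|^2-1.\tag{6}$$

**Lemma 5.3.** *Every sufficiently large open ball centered at the origin is steerable.*

*Proof.* Let $\tilde g\in\mathbb Z^r$ be the coordinate vector of $g\in G$ in a $\mathbb Z$-basis. Let $\pi:\mathbb R^r\to\mathbb R^n$ be the linear map with $\pi\tilde g=g$.

The set of combinations $\sum_s\lambda_s\tilde s$ with all $\lambda_s>0$ is open in $\mathbb R^r$. It meets $\ker\pi$, because $S$ is positively spanning. Since $\dim\ker\pi\ge2$, it contains two linearly independent vectors $a,a'\in\ker\pi$. Choose linear forms $\alpha,\beta$ on $\mathbb R^r$ with $(\alpha,\beta)(a)=(-1,2)$ and $(\alpha,\beta)(a')=(2,-1)$, and regard them as maps on $G$.

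Write $a=\sum\lambda_s\tilde s$ with all $\lambda_s>0$. As $t$ increases from 0, the points $g_t=\sum_s\lfloor t\lambda_s\rfloor s$ trace an $S$-walk, with simultaneous jumps performed one at a time. This walk stays within $R_1=\sum_s\|s\|$ of the origin, and $\tilde g_t=ta+O(1)$. The vector $a'$ gives a second such walk.

Take a ball of radius greater than $R_0+R_1$. From any point of its closure, use (6) until the norm is below $R_0$. Following one of the two walks for long enough then gives the corresponding inequalities in (5). ∎

**Lemma 5.4.** *Let $U$ be steerable and let $\varepsilon>0$. There are open sets $U=O_0\supseteq O_1\supseteq\dots\supseteq O_m=U'$, with $m\ge1$ and $O_i\to O_{i+1}$, such that $U'$ is steerable and $\overline{U'}$ has Lebesgue measure at most $\varepsilon$.*

*Proof.* *Step 1: two families of thin slabs.* The step sequence of a walk through $U$ can also be used from all nearby starting points. By compactness of $\overline U$, finitely many step sequences suffice in Definition 5.2. Call them *moves*. A move is only used from points where it runs through $U$.

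Fix $\eta\in(0,1/4)$. Multiply $\alpha$ and $\beta$ by a common positive constant so that $|\alpha|,|\beta|<\eta$ on every partial sum of every move.

Let $b_1,\dots,b_r$ be a $\mathbb Z$-basis of $G$. These vectors are independent over $\mathbb Q$. By Kronecker's theorem, the points $(\xi\cdot b_1,\dots,\xi\cdot b_r)$, $\xi\in\mathbb R^n$, are dense modulo $\mathbb Z^r$. This remains true under the restriction $\|\xi\|\ge1$, since the image of the closed unit ball is compact and, as $n<r$, has measure zero.

A small perturbation of $\alpha$ and $\beta$ preserves the finitely many strict inequalities imposed on the moves. One may therefore assume that there are $\xi,\zeta\in\mathbb R^n$ of norm at least 1 with
$$\xi\cdot g\equiv\alpha(g),\qquad\zeta\cdot g\equiv\beta(g)\pmod 1\qquad(g\in G).$$
Let $[t]$ denote the distance from $t$ to $\mathbb Z$, and define
$$Q=\{x\in U:\min([\xi\cdot x],[\zeta\cdot x])<\eta\},\qquad W=\{x\in U:\min([\xi\cdot x],[\zeta\cdot x])<2\eta\}.$$
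Integrating along lines parallel to $\xi$ and to $\zeta$ bounds the measure of $\overline W$ by $C\eta$, where $C$ depends only on $U$. Take $\eta\le\varepsilon/C$.

*Step 2: steering inside the slabs.* Let $x\in\overline U$, with $\xi\cdot x\equiv a\in[-\frac12,\frac12]$. Concatenate moves from $x$, and let $g$ be the displacement so far. Use a move of the first kind if $a+\alpha(g)\ge0$, and one of the second kind otherwise.

The quantity $a+\alpha(g)$ enters $(-\eta,\eta)$ after finitely many moves, and lies there at the end of every later move. Hence every point of $\overline U$ has a walk through $U$ that ends in $Q$.

If $[\xi\cdot x]\le\eta$, then every move ends in $Q$ and the whole walk runs through $W$. Along this walk, $\alpha(g)$ is bounded, while $(\alpha+\beta)(g)$ gains at least a fixed positive amount per move. Thus $\beta(g)\to+\infty$. Since $\beta(g)$ changes by less than $\eta$ per move, some move ends at a point $z$ with $[\zeta\cdot z]<\eta$.

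The same statements hold with $(\xi,\alpha)$ and $(\zeta,\beta)$ exchanged. From any $x\in\overline Q$, one can therefore reach either family of slabs through $W$ and then remain in it. This gives one walk on which $\alpha$ is bounded and $\beta\to+\infty$, and another with the roles reversed. Stop each at the end of a sufficiently late move. The resulting walks run through $W$, end in $Q$, and satisfy (5) for
$$\alpha'=2\alpha-\beta,\qquad\beta'=2\beta-\alpha.$$

*Step 3: the set $U'$.* The *tube* of radius $\rho$ around a walk $z_0,\dots,z_N$ is the list of open balls $B_l$ with center $z_l$ and radius $(1+l/N)\rho$. It satisfies $B_l\to B_{l+1}$.

For each $x\in\overline Q$, take tubes of a common radius around the two walks of Step 2. Choose the radius so that $B_l\subseteq W$ for $l\ge1$ and $\overline{B_N}\subset Q$. Keep finitely many points $x$ whose initial balls cover $\overline Q$. Let $U'$ be the union of $Q$ and the balls $B_l$, $l\ge1$, of their tubes. Then $Q\subseteq U'\subseteq W$.

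From each point of $\overline Q$, translates of the retained walks give walks of both kinds through $U'$ that end in $Q$. These can be concatenated indefinitely, and they have finitely many displacements. Every other point of $\overline{U'}$ reaches $Q$ through $U'$ by following a tube. Appending enough walks of one kind then gives the corresponding inequalities in (5) for $\alpha',\beta'$. Hence $U'$ is steerable.

*Step 4: the intermediate sets.* For each $x\in\overline U$, take a walk through $U$ ending in $Q$, and a tube around it with $B_l\subseteq U$ for $l\ge1$ and $\overline{B_N}\subset Q$. Keep finitely many tubes whose initial balls cover $\overline U$. For $i\ge1$, let $O_i$ be the union of $U'$ and their balls $B_l$ with $l\ge i$.

These sets decrease to $U'$ in finitely many steps. The covering gives $O_0\to O_1$. For $i\ge1$, the relations $U'\to U'$, $B_l\to B_{l+1}$ and $\overline{B_N}\subset U'$ give $O_i\to O_{i+1}$. ∎

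The function is now assembled from nested sets, in the spirit of converse Lyapunov theorems [16].

**Proposition 5.5.** *There is a coercive $C^\infty$ function $f:\mathbb R^n\to[0,\infty)$ whose zero set has measure zero and such that*
$$f(x)>0\ \Longrightarrow\ \min_{s\in S}f(x+s)<f(x).$$

*Proof.* Start from a ball $O_0$ given by Lemma 5.3, and apply Lemma 5.4 repeatedly with $\varepsilon\to0$. This gives decreasing open sets with $O_i\to O_{i+1}$ for all $i$, such that $\bigcap\overline{O_i}$ has measure zero.

The open set $O_{i+1}-S$ contains the compact set $\overline{O_i}$. Choose $\rho_i$ strictly decreasing to 0 so that it also contains
$$A_i=\{x:\operatorname{dist}(x,O_i)\le\rho_i\}.$$
Then $A_i\to A_{i+1}$, $A_{i+1}\subset\operatorname{int}A_i$ and $\bigcap A_i=\bigcap\overline{O_i}$.

Take smooth functions $h_i:\mathbb R^n\to[0,1]$ that vanish exactly on $A_{i+1}$ and equal 1 outside $A_i$. Take a smooth radial function $h$ that vanishes on the ball $A_0$ and increases strictly to infinity with $\|x\|$ outside it. With $\varepsilon_i>0$ and $\varepsilon_i\|h_i\|_{C^i}\le2^{-i}$, the function
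$$f=h+\sum_{i\ge0}\varepsilon_ih_i$$
is smooth and coercive, and its zero set is $\bigcap A_i$.

If $x\in A_i\setminus A_{i+1}$, choose $s$ with $x+s\in A_{i+1}$. Then
$$f(x+s)\le\sum_{l>i}\varepsilon_l<f(x).$$
If $x\notin A_0$, then every $h_i(x)$ equals 1, and the step given by (6) strictly decreases $h$. ∎

### 5.3. When the punctured space can be removed

**Theorem 5.6.** *Let $n\ge2$, and run ADS$_0$ with a fixed positive spanning set $D$ and parameters $\tau,\Delta^0$.*

*(a) If $\tau$ is rational and $D$ has rank at most $n+1$, then $\liminf\Delta^k=0$ whenever Assumption 1 holds and $f$ is lower semicontinuous on $\Omega$.*

*(b) In every other case, there is a coercive $C^\infty$ function on $\Omega=\mathbb R^n$ such that, for almost every $x^0$, every run satisfies $\Delta^k\ge\tau\Delta^0$ for all $k$.*

*Proof.* (a) The set $S_j\cup\Delta^0D$ spans $\mathbb R^n$ and has the same rank as $D$. Apply Proposition 5.1 and Lemma 3.2.

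(b) The set $S=\Delta^0(D\cup\tau D)$ has rank at least $n+2$. This is clear if $D$ does. Otherwise $\tau$ is irrational, and for a basis $v_1,\dots,v_n$ contained in $D$, the $2n\ge n+2$ vectors $v_i,\tau v_i$ are independent over $\mathbb Q$.

Take $f$ from Proposition 5.5, and let $\Gamma$ be the countable group generated by $\bigcup_{j\in\mathbb Z}\tau^j\Delta^0D$. If $x^0$ lies outside the null set $f^{-1}(0)+\Gamma$, then $f(x^k)>0$ for all $k$. If $k_2$ were finite, iterations $k_2-2$ and $k_2-1$ would both fail at the same point, with frame sizes $\Delta^0$ and $\tau\Delta^0$. No step of $S$ would improve that point, contrary to Proposition 5.5. ∎

For rational $\tau$, part (a) covers every minimal positive basis, whatever its shape. Part (b) applies to the eight compass directions, even with $\tau=1/2$ and complete polling. With one more variable, stationarity fails as well.

**Corollary 5.7.** *Let $D,\tau,\Delta^0$ and $f$ be as in Theorem 5.6(b). Minimize $F(x,y)=f(x)+y^2$ on $\mathbb R^{n+1}$ with the directions $(D\times\{0\})\cup\{\pm e_{n+1}\}$. For almost every starting point, every run of ADS$_0$ satisfies*
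$$\inf_k\|\nabla F(x^k,y^k)\|>0.$$
*This includes coordinate search with any irrational $\tau$ in any dimension at least 3.*

*Proof.* The preceding proof gives $\Delta^k\ge\tau\Delta^0$ for almost every $x^0$. Each successful step changes either $x$ or $y$. The changes of $y$ form a descending walk for $y^2$ with a finite step set, so there are finitely many of them by Theorem 4.3. If $y^0$ lies outside the countable group generated by the numbers $\tau^j\Delta^0$, then no $y^k$ is zero. Hence $|\partial_yF|=2|y^k|$ is bounded away from zero. ∎

On the same function and with the same directions, ADS has a stationary limit point from every starting point [4, Section 4.1].

## 6. Discussion

These results identify when the poll step needs the punctured space. With finitely many directions per frame size, it is unnecessary on tame and on quasiconvex problems, and so are the mesh and sufficient decrease. On general continuous problems with fixed directions, the lattice condition can be relaxed by exactly one unit of rank. Beyond that threshold, smoothness, complete polling and a random starting point together do not replace the punctured space.

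The scope has three limits. Theorem 4.4 gives a lower limit for the frame size, as in mesh-based theory, whereas ADS guarantees a full limit. Model-based search steps and directions redrawn from a continuum at every iteration are not covered, and Section 2.2 shows that no such theorem holds for all of their runs. Finally, the bound of Theorem 4.3 comes from compactness, so neither it nor the rate $\theta$ is explicit.

An effective version of Theorem 4.3 for polynomial or convex objectives remains open. It would give explicit complexity bounds for simple decrease off the mesh.
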